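\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}

\title{A Short Proof of Asymptotic Normality in Multivariate Response Regression with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
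This paper gives a short proof of the asymptotic normality of the doubly debiased estimator of Bing, Cheng, Feng and Ning. We show that the residual covariance matrix is entrywise close to a rescaled error covariance matrix, and we pass to its leading eigenspace by a Lipschitz inequality. No analysis of estimated loadings or rotation matrices is needed. Under the original hypotheses, the argument gives an expansion of the estimator with an explicit bias term. This term is negligible wherever the original proof applies, and in further cases. Two Gaussian examples show that it cannot be omitted in general, so the original statement needs a correction.
\end{abstract}

\section{Introduction}\label{sec_intro}

When many responses are driven by the same few unobserved variables, the responses themselves can be used to adjust for those variables. Consider the model
\begin{equation}\label{model}
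Y=X\Theta+ZB+E ,
\end{equation}
where $Y\in\RR^{n\times m}$ and $X\in\RR^{n\times p}$ are observed, $Z\in\RR^{n\times K}$ is hidden, and $E\in\RR^{n\times m}$ is noise. The rows of $(X,Z,E)$ are centered and i.i.d. Write $Z=XA+W$, where $A\in\RR^{p\times K}$ is the population least squares coefficient. Then
\[
Y=X(\Theta+AB)+\epsilon,\qquad \epsilon=WB+E .
\]
\citet{BCFN}, hereafter BCFN, estimate the row space of $B$ from regression residuals, project the responses away from it, and apply a debiased lasso. Their main result, Theorem~2, asserts that the resulting estimator $\wt\Theta_{11}$ is asymptotically normal around $\Theta_{11}$, even when $p$ and $m$ exceed $n$. That theorem is the subject of this paper. All our references to BCFN concern the arXiv version of January 2022.

\subsection{Related literature}

Inference in model (\ref{model}) with few features is studied by \citet{Leek} and \citet{Wang}, and estimation with many features by \citet{BNX}. The proof of BCFN follows the factor analysis of \citet{Bai}. It expands the estimated loadings around a random rotation of $B$, bounds each resulting term, controls the rotation, and converts these bounds into bounds for a projection. This takes their Theorems 4 and 6, their Lemmas 1, 2 and 4--12, and several arguments imported from \citet{BNX}. We know of no other proof. \citet{Du}, \citet{LeeNing} and \citet{Ouyang} treat generalized linear versions of the model with different estimators.

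Several of our ingredients are known. The debiasing identity is that of \citet{ZZ} and \citet{vdG}, and Lemma~\ref{lem_lasso} is a lasso oracle inequality of the type in \citet{BRT}. The reduction of lava to a lasso is due to \citet{CHL}. Controlling the principal components of a pervasive factor model through an entrywise covariance bound is the approach of \citet{FWZ}, and the Lipschitz inequality we use for this is in \citet{Kittaneh}. Our splitting of the lava residuals follows Lemma~7 of BCFN, and Lemma~\ref{lem_node} reproves their Lemmas 11 and 12. The only results used without proof are the standard probability bounds in Appendix~\ref{app_aux}.

\subsection{Main contributions}

Our first contribution is a shorter argument. The hidden variables are removed through a single vector $\wh q\in\RR^m$. We approximate it in $\ell_2$ by a vector $q$ that depends on the data only through $X$, and this one bound controls both the remaining confounding and the noise. We also center the lasso at the random vector $\Theta\wh q$, which is sparse whatever $\wh q$ is. This removes the need for an $\ell_\infty$ perturbation bound for the projection.

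Our second contribution is to settle the form in which the theorem holds. It is false as printed: Proposition~\ref{prop_ex} gives two models that satisfy all its hypotheses and whose limiting distributions are not centered. The original proof uses two restrictions that are missing from the statement. Theorem~\ref{thm_main} identifies the bias under the printed hypotheses, and gives the printed conclusion under a condition weaker than those two restrictions.

Section~\ref{sec_method} recalls the estimator and Section~\ref{sec_theory} states the results. The proofs are in the appendices.

\paragraph{Notation.}
For a matrix $M$, $M_j$ is its $j$th column, $M_{-1}$ is $M$ without its first column, and $M_{i\cdot}$ is its $i$th row written as a column vector. The norms $\|M\|_\infty$, $\|M\|_{\op}$ and $\|M\|_F$ are the entrywise maximum, operator and Frobenius norms, and $\mu_k(M)$ is the $k$th largest eigenvalue. The vectors $e_j$ form the standard basis. The rows of $X,Z,W,E,\epsilon$ have covariance matrices $\Sigma,\Sigma_Z,\Sigma_W,\Sigma_E,\Sigma_\epsilon$. We put $\wh\Sigma=X^TX/n$, $\Omega=\Sigma^{-1}$ and $s_\Omega=\|\Omega_1\|_0$. A random vector $\xi$ is $\nu$ sub-Gaussian if $\EE e^{a^T\xi}\le e^{\nu^2\|a\|_2^2/2}$ for all $a$. The symbol $\lesssim$ hides a constant that depends only on the constants in the assumptions, and ``w.h.p.'' means with probability tending to one.

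\section{Methodology}\label{sec_method}

The estimator of BCFN is built in three steps.

\subsection{Estimation of the residuals}

For each $j\le m$, lava minimizes $n^{-1}\|Y_j-X(\theta+\delta)\|_2^2+\lambda_1^{(j)}\|\theta\|_1+\lambda_2^{(j)}\|\delta\|_2^2$ over $\theta,\delta\in\RR^p$. Let
\[
P_j=X\big(X^TX+n\lambda_2^{(j)}I_p\big)^{-1}X^T,\qquad Q_j=I_n-P_j .
\]
Solving the ridge problem in $\delta$ shows that the sparse part of the solution and the residual vector are
\begin{equation}\label{lava}
\wh\theta^{(j)}\in\argmin_\theta\ \frac1n\big\|Q_j^{1/2}(Y_j-X\theta)\big\|_2^2+\lambda_1^{(j)}\|\theta\|_1,
\qquad \wh\epsilon_j=Q_j\big(Y_j-X\wh\theta^{(j)}\big).
\end{equation}
As in Theorem 6 of BCFN, $\lambda_2^{(j)}\ge0$ is any value for which $P_j$ exists, and
\begin{equation}\label{lambda1}
\lambda_1^{(j)}=\frac{4\sigma_j}{n}\sqrt{6\log(p\vee m)}\,\max_{i\le p}\|Q_jX_i\|_2,
\qquad \sigma_j^2=\gamma_w^2B_j^T\Sigma_WB_j+\gamma_e^2[\Sigma_E]_{jj},
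\end{equation}
with $\gamma_w,\gamma_e$ from Assumption~\ref{ass_error}. The matrices $Q_j$ are symmetric, commute, and have eigenvalues in $[0,1]$.

\subsection{Removal of the hidden effect}

Let $\wh\Pi$ be the orthogonal projection onto the $K$ leading eigenvectors of $\wh S=\wh\epsilon^{\,T}\wh\epsilon/n$, and let $\wh q=e_1-\wh\Pi e_1$. The adjusted response is $Y\wh q$.

\subsection{Estimation of $\Theta_{11}$}

Compute the two lasso solutions
\[
\wh\Theta_1\in\argmin_\theta\frac1n\|Y\wh q-X\theta\|_2^2+\lambda_3\|\theta\|_1,
\qquad
\wh\gamma\in\argmin_\gamma\frac1n\|X_1-X_{-1}\gamma\|_2^2+\wt\lambda\|\gamma\|_1 .
\]
With $\wh\tau^2=X_1^T(X_1-X_{-1}\wh\gamma)/n$ and $\wh\omega=(1,-\wh\gamma^T)^T/\wh\tau^2$, the estimator is
\begin{equation}\label{estimator}
\wt\Theta_{11}=\wh\Theta_{11}+\frac1n\wh\omega^TX^T\big(Y\wh q-X\wh\Theta_1\big).
\end{equation}

\section{Theoretical analysis}\label{sec_theory}

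\subsection{Assumptions}

We work in the setting of BCFN. The number $K$ is fixed and known, and $m,p\to\infty$ as $n\to\infty$. The matrix $\Theta$ has at most $s_n\ge1$ nonzero rows, and $\max_i\|\Theta_{i\cdot}\|_1\le M_n$.

\begin{assumption}\label{ass_error}
The matrices $X$, $W$ and $E$ are independent. The rows of $W\Sigma_W^{-1/2}$ and $E\Sigma_E^{-1/2}$ are $\gamma_w$ and $\gamma_e$ sub-Gaussian, for positive constants $\gamma_w,\gamma_e$.
\end{assumption}

BCFN introduce their model with $X$ and $W$ merely uncorrelated, and impose independence in their Appendix~A for the proofs. We impose it too and make no claim without it.

\begin{assumption}\label{ass_B}
The eigenvalues of $\Sigma_W$ are bounded away from $0$ and $\infty$. Moreover,
\[
\max_j\|B_j\|_2\lesssim1,\qquad \mu_K(BB^T)\gtrsim m,\qquad \|\Sigma_E\|_{\op}\lesssim1,\qquad \min_j[\Sigma_\epsilon]_{jj}\gtrsim1 .
\]
\end{assumption}

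Thus $\Sigma_\epsilon=B^T\Sigma_WB+\Sigma_E$ has bounded entries, and $\epsilon_j$ has independent $\sigma_j$ sub-Gaussian coordinates with $\sigma_j\asymp1$.

\begin{assumption}\label{ass_X}
The rows of $X$ are $N_p(0,\Sigma)$, with $\max_i\Sigma_{ii}\lesssim1$ and $\mu_p(\Sigma)\gtrsim1$.
\end{assumption}

BCFN also bound the $s_n$-sparse eigenvalues of $\Sigma$ from above, which we do not need. For the last assumption, let $\Lambda_1$ and $\Lambda_+$ be the largest and the smallest positive eigenvalue of $\wh\Sigma$. Let $\kappa(s)$ be the largest number such that $\|Xv\|_2\ge\kappa(s)\sqrt n\|v_J\|_2$ whenever $|J|\le s$ and $\|v_{J^c}\|_1\le4\|v_J\|_1$. Put
\begin{gather*}
Rem_{1,j}=\frac{\sigma_j^2}{n}\big(\tr P_j^2+\|P_j^2\|_{\op}\log m\big),
\qquad Rem_{2,j}=\frac1n\big\|Q_j^{1/2}XAB_j\big\|_2^2,\\
Rem_{3,j}=\frac{\lambda_2^{(j)}(\Lambda_1+\lambda_2^{(j)})}{(\Lambda_++\lambda_2^{(j)})^2}
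\Big(\max_i\wh\Sigma_{ii}\Big)\frac{\sigma_j^2\|\Theta_j\|_0\log(p\vee m)}{n\,\kappa^2(s_n)} .
\end{gather*}

\begin{assumption}\label{ass_r}
For a deterministic sequence $r_n\to0$, w.h.p.\ $\max_j(Rem_{1,j}+Rem_{2,j}+Rem_{3,j})\le r_n$.
\end{assumption}

\subsection{Asymptotic normality of $\wt\Theta_{11}$}

The ridge step shrinks the $j$th error vector by the average factor $t_j=\tr(Q_j)/n$. We therefore compare $\wh S$ with
\[
S=T\Sigma_\epsilon T,\qquad T=\diag(t_1,\dots,t_m).
\]
Let $\Pi$ be the projection onto the $K$ leading eigenvectors of $S$, and put
\[
q=e_1-\Pi e_1,\qquad b=Bq .
\]
These depend on the data only through $X$. The vector $b$ is the coefficient of $Z$ in $Yq$, so it measures the hidden effect that survives the projection. Two rates will appear:
\[
\eta_n=\sqrt{\frac{\log m}{n}}+r_n,\qquad
\beta_n=\frac1m\Big(1+\|\Sigma_Ee_1\|_1+\sum_{j=1}^m|t_j-t_1|\Big).
\]
By the Cauchy--Schwarz inequality and Assumptions \ref{ass_B} and \ref{ass_r}, w.h.p.
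\begin{equation}\label{t_close}
\max_j(1-t_j)^2\le\max_j\frac{\tr P_j^2}{n}\lesssim r_n,\qquad \beta_n\lesssim m^{-1/2}+\sqrt{r_n}\to0 .
\end{equation}
The next two lemmas contain all that we need about the first two steps of the procedure.

\begin{lemma}\label{lem_cov}
Under Assumptions \ref{ass_error}--\ref{ass_r} and $\log m=o(n)$, w.h.p.\ $\|\wh S-S\|_\infty\lesssim\eta_n$.
\end{lemma}

\begin{lemma}\label{lem_proj}
Under the same conditions, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $\max_j\big(\|\Pi e_j\|_2+\|\wh\Pi e_j\|_2\big)\lesssim m^{-1/2}$ and $\|\Pi\|_\infty+\|\wh\Pi\|_\infty\lesssim m^{-1}$.
\item[(b)] $\|\wh q-q\|_2\lesssim\eta_n/\sqrt m$.
\item[(c)] $\|BTq\|_2\lesssim(1+\|\Sigma_Ee_1\|_1)/m$ and $\|b\|_2\lesssim\beta_n$.
\end{enumerate}
\end{lemma}

We can now state the main result. Conditions (\ref{cond1}) and (\ref{cond2}) are exactly those in Theorem 2 of BCFN.

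\begin{theorem}\label{thm_main}
Let Assumptions \ref{ass_error}--\ref{ass_r} hold, let $E_1\sim N_n(0,\sigma_{E_1}^2I_n)$ and $\|\Sigma_Z\|_{\op}\lesssim1$, and suppose that
\begin{gather}
(s_n\vee s_\Omega)\log(p)\log(m)=o(n),\qquad s_n\log p=o(\sqrt n),\qquad M_n\sqrt n=o(m),\label{cond1}\\
\|A_{1\cdot}\|_2\sqrt{\log m}+\Big(\sqrt n\|A_{1\cdot}\|_2+\sqrt{(s_n\vee s_\Omega)\log p}\Big)r_n=o(1).\label{cond2}
\end{gather}
For a sufficiently large constant $C_0$, take $\wt\lambda\asymp\sqrt{\log(p)/n}$ and $\lambda_3$ such that
\begin{equation}\label{tuning}
\wt\lambda\wedge\lambda_3\ge C_0\sqrt{\log(p)/n},\qquad \big(s_n\lambda_3+\eta_n^2/\lambda_3\big)\sqrt{\log p}=o(1).
\end{equation}
Then $\sqrt n(\wt\Theta_{11}-\Theta_{11})=\zeta+\Delta$, where
\[
\zeta\mid X\sim N\big(0,\sigma_{E_1}^2\wh\omega^T\wh\Sigma\wh\omega\big),\qquad
|\wh\omega^T\wh\Sigma\wh\omega-\Omega_{11}|=\oP(1),
\]
and
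\begin{equation}\label{expansion}
\Delta=\sqrt n\,\wh\omega^T\wh\Sigma Ab+\OP\big(\|b\|_2^2\sqrt{\log p}/\lambda_3\big)+\oP(1).
\end{equation}
In particular, $\Delta=\oP(1)$ whenever $\beta_n=\OP(\eta_n)$.
\end{theorem}

The bounds in the proof depend on $\Theta$ only through $s_n$, $M_n$ and $r_n$, so the conclusion is uniform over the matrices $\Theta$ that satisfy the assumptions.

\begin{remark}[The choice of $\lambda_3$]
Conditions (\ref{cond1}) and (\ref{cond2}) imply
\begin{equation}\label{key_rate}
\Big(\sqrt n\|A_{1\cdot}\|_2+\sqrt{(s_n\vee s_\Omega)\log p}\Big)\eta_n=o(1).
\end{equation}
Hence $\lambda_3=\max\{C_0\sqrt{\log(p)/n},\,\eta_n/\sqrt{s_n}\}$ always satisfies (\ref{tuning}). Theorem 2 of BCFN leaves $\lambda_3$ unspecified, and their Appendix B.3 chooses it in this form.
\end{remark}

\begin{remark}[Comparison with BCFN]\label{rem_compare}
Since $\|\Sigma_Ee_1\|_1\lesssim\sqrt m$, we have $\beta_n=\OP(\eta_n)$ as soon as one alternative holds in each of the following lines:
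\begin{enumerate}
\item[(i)] $n\lesssim m\log m$; \ or \ $\|\Sigma_Ee_1\|_1\lesssim1$ and $\sqrt n\lesssim m$.
\item[(ii)] $\max_j\tr(P_j)/n=\OP(r_n)$; \ or \ $\lambda_2^{(j)}$ is the same for all $j$.
\end{enumerate}
The original proof relies on the first alternative in both lines. Its Appendix B.4 replaces $\sqrt{\log(m)/(n\wedge m)}$ by $\sqrt{\log(m)/n}$, which requires $n\lesssim m$. The proof of its Lemma~7 bounds $\tr P_j$ by a multiple of $n\,Rem_{1,j}$, although $Rem_{1,j}$ contains only $\tr P_j^2$.

One could instead repair that proof by adding $\sqrt{\log(m)/m}$ and a bound for $\max_j\tr(P_j)/n$ to $r_n$. Then $\beta_n=\OP(\eta_n)$ is automatic, so Theorem~\ref{thm_main} contains that version as well. The second alternatives go further: with diagonal $\Sigma_E$, a common ridge parameter and $M_n\gtrsim1$, the original statement holds as printed.
\end{remark}

\subsection{The bias term cannot be omitted}

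If either line of Remark~\ref{rem_compare} is dropped, the limit need not be centered.

\begin{prop}\label{prop_ex}
Let $K=1$, $p=n$, $\Sigma=I_p$, $\Sigma_W=1$, $A=n^{-1/5}e_1$, $\Theta=0$ and $s_n=M_n=1$, and let $W$ and $E$ be Gaussian. Take $\wt\lambda$ as in Theorem~\ref{thm_main} and $C_0\sqrt{\log(n)/n}\le\lambda_3=o(1/\sqrt{\log n})$. Consider two models.
\begin{enumerate}
\item[(1)] $m=\lceil n^{3/5}\rceil$, $B=(0,1,\dots,1)$, $\Sigma_E=I_m+\frac12(e_1z^T+ze_1^T)$ with $z=B^T/\sqrt{m-1}$, and $\lambda_2^{(j)}=n$ for all $j$.
\item[(2)] $m=n$, $B=(1,\dots,1)$, $\Sigma_E=I_m$, $\lambda_2^{(1)}=n^{3/10}$, and $\lambda_2^{(j)}=n$ for $j\ge2$.
\end{enumerate}
Both satisfy every hypothesis of Theorem 2 of BCFN. Nevertheless, $\sqrt n(\wt\Theta_{11}-\Theta_{11})$ converges in distribution to $N(-1/2,1)$ in the first model and to $N(1,1)$ in the second.
\end{prop}

{\small
\begin{thebibliography}{99}

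\bibitem[Bai(2003)]{Bai}
J. Bai. Inferential theory for factor models of large dimensions. \emph{Econometrica}, 71:135--171, 2003.

\bibitem[Bickel et~al.(2009)]{BRT}
P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem[Bing et~al.(2022a)]{BCFN}
X. Bing, W. Cheng, H. Feng and Y. Ning. Inference in high-dimensional multivariate response regression with hidden variables. arXiv:2201.08003, 2022a. Journal version: \emph{J. Amer. Statist. Assoc.}, 119:2066--2077, 2024.

\bibitem[Bing et~al.(2022b)]{BNX}
X. Bing, Y. Ning and Y. Xu. Adaptive estimation in multivariate response regression with hidden variables. \emph{Ann. Statist.}, 50:640--672, 2022b.

\bibitem[Chernozhukov et~al.(2017)]{CHL}
V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.}, 45:39--76, 2017.

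\bibitem[Du et~al.(2023)]{Du}
J.-H. Du, L. Wasserman and K. Roeder. Simultaneous inference for generalized linear models with unmeasured confounders. arXiv:2309.07261, 2023.

\bibitem[Fan et~al.(2016)]{FWZ}
J. Fan, W. Wang and Y. Zhong. An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. arXiv:1603.03516, 2016.

\bibitem[Kittaneh(1985)]{Kittaneh}
F. Kittaneh. On Lipschitz functions of normal operators. \emph{Proc. Amer. Math. Soc.}, 94:416--418, 1985.

\bibitem[Lee and Ning(2025)]{LeeNing}
I. Lee and Y. Ning. G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196, 2025.

\bibitem[Leek and Storey(2008)]{Leek}
J. T. Leek and J. D. Storey. A general framework for multiple testing dependence. \emph{Proc. Natl. Acad. Sci. USA}, 105:18718--18723, 2008.

\bibitem[Ouyang et~al.(2026)]{Ouyang}
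J. Ouyang, C. Cui, Y. Chen, K. M. Tan and G. Xu. Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305, 2026.

\bibitem[Raskutti et~al.(2010)]{RWY}
G. Raskutti, M. J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11:2241--2259, 2010.

\bibitem[Rudelson and Vershynin(2013)]{RV}
M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem[van~de Geer et~al.(2014)]{vdG}
S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42:1166--1202, 2014.

\bibitem[Vershynin(2012)]{Vershynin}
R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.

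\bibitem[Wang et~al.(2017)]{Wang}
J. Wang, Q. Zhao, T. Hastie and A. B. Owen. Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.}, 45:1863--1894, 2017.

\bibitem[Zhang and Zhang(2014)]{ZZ}
C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B}, 76:217--242, 2014.

\end{thebibliography}
}

\appendix

\section{Main proofs}

The proofs use the lasso bounds in Appendix~\ref{app_tech} and the facts (F1)--(F4) in Appendix~\ref{app_aux}.

\subsection{Proof of Lemma \ref{lem_cov}: the residual covariance}

Condition on a design $X$ for which the bound in Assumption~\ref{ass_r} holds. By (\ref{lava}),
\[
\wh\epsilon_j=Q_j\epsilon_j+g_j,\qquad g_j=Q_jX(AB_j-v_j),\qquad v_j=\wh\theta^{(j)}-\Theta_j .
\]
Recall that $\|Q_k\|_{\op}\le1$ and $\sigma_k\asymp1$. By (\ref{lambda1}), (F1) and a union bound, w.h.p.\ for all $j,k$,
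\begin{equation}\label{events}
\|X^TQ_j\epsilon_j\|_\infty\le\frac{n\lambda_1^{(j)}}4,\quad
\|X^TQ_jQ_k\epsilon_k\|_\infty\lesssim n\lambda_1^{(j)},\quad
|(Q_jXAB_j)^TQ_k\epsilon_k|\lesssim\sqrt{nr_n\log m}.
\end{equation}
Here (F1) is used with $x^2=6\log(p\vee m)$, $8\log(p\vee m)$ and $6\log m$, for $pm$, $pm^2$ and $m^2$ variables respectively.

Apply Lemma~\ref{lem_lasso} to (\ref{lava}) with $D=Q_j^{1/2}X$, $\theta=\Theta_j$, $f=DAB_j$ and $h=Q_j^{1/2}\epsilon_j$. The eigenvalues of $Q_j$ on the column space of $X$ show that we may take
\[
\kappa^2=\frac{\lambda_2^{(j)}\kappa^2(s_n)}{\Lambda_1+\lambda_2^{(j)}},
\qquad\text{and that}\qquad
\|Q_jX_i\|_2\le\frac{\lambda_2^{(j)}\|X_i\|_2}{\Lambda_++\lambda_2^{(j)}} .
\]
Therefore
\begin{equation}\label{g_bound}
\|g_j\|_2^2/n+\lambda_1^{(j)}\|v_j\|_1\le10\big(Rem_{2,j}+96\,Rem_{3,j}\big)\lesssim r_n .
\end{equation}
(If $\lambda_2^{(j)}=0$, then $Q_jX=0$ and the left side vanishes.) Now expand
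\[
n\wh S_{jk}=\epsilon_j^TQ_jQ_k\epsilon_k+g_j^TQ_k\epsilon_k+g_k^TQ_j\epsilon_j+g_j^Tg_k .
\]
By (\ref{events}) and (\ref{g_bound}), $|g_j^Tg_k|\lesssim nr_n$ and
\[
|g_j^TQ_k\epsilon_k|\lesssim\sqrt{nr_n\log m}+n\lambda_1^{(j)}\|v_j\|_1\lesssim n\eta_n .
\]
The matrix $Q_jQ_k$ is symmetric, and each of $\epsilon_j\pm\epsilon_k$ has independent coordinates. Polarization and (F2) with $x=3\log m$ give, w.h.p.\ for all $j,k$,
\[
\big|\epsilon_j^TQ_jQ_k\epsilon_k-\tr(Q_jQ_k)[\Sigma_\epsilon]_{jk}\big|\lesssim\sqrt{n\log m}.
\]
Finally, $\tr(Q_jQ_k)/n-t_jt_k=\tr(P_jP_k)/n-(1-t_j)(1-t_k)$, which is $O(r_n)$ by the Cauchy--Schwarz inequality and (\ref{t_close}). Since $S_{jk}=t_jt_k[\Sigma_\epsilon]_{jk}$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem_proj}: the spectral projection}

Work on the event where (\ref{t_close}) and Lemma~\ref{lem_cov} hold, with $n$ large. Both $S$ and $\wh S$ have bounded entries, and $\|\wh S-S\|_F\lesssim m\eta_n=o(m)$. Write
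\[
S=G^TG+R,\qquad G=\Sigma_W^{1/2}BT\in\RR^{K\times m},\qquad R=T\Sigma_ET .
\]
We have $\mu_K(G^TG)\gtrsim m$ and $\|R\|_{\op}\lesssim1$. By Weyl's inequality, there is a constant $c>0$ such that both $S$ and $\wh S$ satisfy $\mu_K\ge2cm$ and $\mu_{K+1}\le cm$. Let $\varphi(x)=0$ for $x\le cm$, let $\varphi(x)=1/x$ for $x\ge2cm$, and interpolate linearly in between. Then $|\varphi|\lesssim m^{-1}$, the Lipschitz constant of $\varphi$ is $O(m^{-2})$, and
\[
\Pi=\varphi(S)S,\qquad \wh\Pi=\varphi(\wh S)\wh S .
\]

(a) We get $\|\Pi e_j\|_2\lesssim m^{-1}\|Se_j\|_2\lesssim m^{-1/2}$, and $\Pi_{jk}=(\Pi e_j)^T\Pi e_k$. The same applies to $\wh\Pi$.

(b) If $Sy=xy$ and $\wh S\wh y=\wh x\,\wh y$, then
\[
\wh y^T\big(\varphi(\wh S)-\varphi(S)\big)y=\big(\varphi(\wh x)-\varphi(x)\big)\wh y^Ty,
\qquad \wh y^T(\wh S-S)y=(\wh x-x)\,\wh y^Ty .
\]
Summing squares over two orthonormal eigenbases gives $\|\varphi(\wh S)-\varphi(S)\|_F\lesssim m^{-2}\|\wh S-S\|_F\lesssim\eta_n/m$. Hence
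\[
\|\wh q-q\|_2\le\|\varphi(\wh S)\|_{\op}\|(\wh S-S)e_1\|_2+\|\varphi(\wh S)-\varphi(S)\|_F\|Se_1\|_2\lesssim\eta_n/\sqrt m .
\]

(c) Let $V\in\RR^{m\times K}$ contain the leading orthonormal eigenvectors of $S$. From $V^TSq=0$ we get $(GV)^TGq=-V^TRq$. The square matrix $GV$ satisfies $(GV)^TGV=V^TSV-V^TRV\succeq cmI_K$. Since $\|V^Te_j\|_2=\|\Pi e_j\|_2$, part (a) yields
\[
\|BTq\|_2\lesssim\|Gq\|_2\lesssim\frac{\|V^TRe_1\|_2+\|R\|_{\op}\|\Pi e_1\|_2}{\sqrt m}\lesssim\frac{\|\Sigma_Ee_1\|_1+1}{m}.
\]
To bound $b$, write $t_1b=BTq+\sum_{j\ge2}(t_1-t_j)q_jB_j$, and use $t_1\ge1/2$ and $|q_j|=|\Pi_{j1}|\lesssim1/m$ for $j\ge2$. \qed

\subsection{Proof of Theorem \ref{thm_main}: asymptotic normality of $\wt\Theta_{11}$}

Put $\wh b=B\wh q$. By Lemma~\ref{lem_proj}(b), $\|\wh b-b\|_2\le\|B\|_F\|\wh q-q\|_2=\OP(\eta_n)$. The adjusted response is
\begin{equation}\label{adjusted}
Y\wh q=X\Theta\wh q+XA\wh b+E_1+w,\qquad w=(Wb-E\Pi e_1)+\epsilon(\wh q-q).
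\end{equation}
Let $u=X\wh\omega/\sqrt n$, $\rho=X^Tu-\sqrt n\,e_1$ and $v=\wh\Theta_1-\Theta\wh q$. Substituting (\ref{adjusted}) in (\ref{estimator}) gives the identity
\begin{equation}\label{identity}
\sqrt n(\wt\Theta_{11}-\Theta_{11})=u^TE_1+u^TXA\wh b+u^Tw-\rho^Tv-\sqrt n\,\Theta_{1\cdot}^T\wh\Pi e_1 .
\end{equation}
We take its five terms in order.

\begin{itemize}
\item Set $\zeta=u^TE_1$. Given $X$, it is $N(0,\sigma_{E_1}^2\|u\|_2^2)$. By Lemma~\ref{lem_node}, $\|u\|_2^2=\wh\omega^T\wh\Sigma\wh\omega=\Omega_{11}+\oP(1)$.

\item By Lemma~\ref{lem_node},
\begin{equation}\label{uXA}
u^TXA=\sqrt n\,\wh\omega^T\wh\Sigma A=\sqrt n\,A_{1\cdot}^T+\OP\big(\sqrt{s_\Omega\log p}\big).
\end{equation}
Its norm is $\oP(1/\eta_n)$ by (\ref{key_rate}). Hence $u^TXA\wh b=\sqrt n\,\wh\omega^T\wh\Sigma Ab+\oP(1)$.

\item Let $a_1,\dots,a_L\in\RR^n$ be unit vectors determined by $X$. Given $X$, each $a_l^T(Wb-E\Pi e_1)$ is sub-Gaussian with parameter $\lesssim\|b\|_2+\|\Pi e_1\|_2$, which is $\oP(1)$ by Lemma~\ref{lem_proj} and (\ref{t_close}). Also, by (F1) and Lemma~\ref{lem_proj}(b),
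\[
\max_l|a_l^T\epsilon(\wh q-q)|^2\le\|\wh q-q\|_2^2\sum_{j=1}^m\max_l(a_l^T\epsilon_j)^2=\OP\big(\eta_n^2\log(2L)\big).
\]
Using (F1) for the first part too, we obtain $\max_l|a_l^Tw|=\oP(\sqrt{\log(2L)})$. Apply this to the normalized vector $u$, and then to the normalized columns of $X$. With (F3), this gives
\begin{equation}\label{w_small}
u^Tw=\oP(1),\qquad \|X^Tw\|_\infty=\oP\big(\sqrt{n\log p}\big).
\end{equation}

\item By (F1) and (F3), w.h.p.\ $\|X^TE_1\|_\infty\lesssim\sqrt{n\log p}$. So (\ref{w_small}) gives $\|X^T(E_1+w)\|_\infty\le n\lambda_3/4$ w.h.p.\ when $C_0$ is large. Apply Lemma~\ref{lem_lasso} to (\ref{adjusted}) with $D=X$, $\theta=\Theta\wh q$, $f=XA\wh b$ and $h=E_1+w$. The vector $\theta$ is $s_n$-sparse, $\kappa(s_n)\gtrsim1$ w.h.p., and $\EE\|XA\|_F^2\le n\tr\Sigma_Z\lesssim n$. Thus
\[
\|v\|_1=\OP\Big(s_n\lambda_3+\frac{\eta_n^2+\|b\|_2^2}{\lambda_3}\Big).
\]
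By Lemma~\ref{lem_node} and (\ref{tuning}), $|\rho^Tv|\le\|\rho\|_\infty\|v\|_1=\OP(\|b\|_2^2\sqrt{\log p}/\lambda_3)+\oP(1)$.

\item By Lemma~\ref{lem_proj}(a) and (\ref{cond1}), $\sqrt n\,|\Theta_{1\cdot}^T\wh\Pi e_1|\le\sqrt nM_n\|\wh\Pi\|_\infty=\oP(1)$.
\end{itemize}

This proves (\ref{expansion}). If $\beta_n=\OP(\eta_n)$, then $\|b\|_2=\OP(\eta_n)$ by Lemma~\ref{lem_proj}(c). The first term of (\ref{expansion}) is then $\oP(1)$ by (\ref{uXA}) and (\ref{key_rate}), and the second is $\oP(1)$ by (\ref{tuning}). \qed

\subsection{Proof of Proposition \ref{prop_ex}: two biased limits}

In both models $s_\Omega=1$, $\sigma_{E_1}^2=\Omega_{11}=1$, $\Sigma_Z\le2$, and the eigenvalues of $\Sigma_E$ lie in $[1/2,3/2]$. Assumptions \ref{ass_error}--\ref{ass_X}, the sparse eigenvalue bound of BCFN and (\ref{cond1}) are immediate. By (F4), w.h.p.\ $\Lambda_1\le9$, so $\|P_j\|_{\op}\le9n^{-3/10}$. It follows that
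\[
Rem_{1,j}\lesssim n^{-3/5},\qquad Rem_{2,j}\le9n^{-2/5},\qquad Rem_{3,j}=0 .
\]
Hence Assumption~\ref{ass_r} holds with $r_n\asymp\eta_n\asymp n^{-2/5}$. The left side of (\ref{cond2}) is $O(n^{-1/10})$, and (\ref{tuning}) holds. Provided that $b=\OP(n^{-3/10})$, (\ref{expansion}) and (\ref{uXA}) give
\[
\Delta=n^{3/10}b+\oP(1).
\]
Since $\zeta$ converges in distribution to $N(0,1)$, it remains to compute $b$.

(1) Here $T$ is a multiple of $I_m$, so $\Pi$ is the leading eigenprojection of $\Sigma_\epsilon$. In the orthonormal pair $(z,e_1)$, $\Sigma_\epsilon$ has the matrix $\left(\begin{smallmatrix}m&1/2\\1/2&1\end{smallmatrix}\right)$, and it is the identity on the orthogonal complement. Its leading eigenvector is $z\cos\alpha+e_1\sin\alpha$, where $\alpha=\frac12\arctan\frac1{m-1}$. So $b=-\sqrt{m-1}\,\sin\alpha\cos\alpha$, and $n^{3/10}b\to-1/2$.

(2) The nonzero eigenvalues of $P_j$ are $\Lambda/(\Lambda+\lambda_2^{(j)})$, where $\Lambda$ runs over those of $\wh\Sigma$. Since $\Lambda_1\le9$ w.h.p.\ and $\tr(\wh\Sigma)/n\to1$ in probability, $1-t_j=(1+\oP(1))/\lambda_2^{(j)}$. As $t_2=\dots=t_m$, we have $t_2b=BTq+(t_2-t_1)q_1$. By Lemma~\ref{lem_proj}, both $BTq$ and $1-q_1$ are $\OP(1/n)$. So $n^{3/10}b\to1$ in probability. \qed

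\section{Technical lemmas}\label{app_tech}

The first lemma serves for all three lasso problems. It is deterministic, so its target may depend on the data.

\begin{lemma}\label{lem_lasso}
Let $y=D\theta+f+h\in\RR^n$, let $J$ be the support of $\theta$, and let $\lambda,\kappa>0$. Suppose that $\|D^Th\|_\infty\le n\lambda/4$, and that $\|Dv\|_2\ge\kappa\sqrt n\|v_J\|_2$ whenever $\|v_{J^c}\|_1\le4\|v_J\|_1$. If $\theta+v$ minimizes $\vartheta\mapsto n^{-1}\|y-D\vartheta\|_2^2+\lambda\|\vartheta\|_1$, then
\[
\frac1n\|Dv-f\|_2^2+\lambda\|v\|_1\le10\Big(\frac1n\|f\|_2^2+\frac{|J|\lambda^2}{\kappa^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\ell=\|Dv-f\|_2^2/n$ and $\ell_0=\|f\|_2^2/n$. Compare the objective at $\theta+v$ and at $\theta$. Since $2|h^TDv|/n\le\lambda\|v\|_1/2$ and $\|\theta\|_1-\|\theta+v\|_1\le2\|v_J\|_1-\|v\|_1$, we get
\[
\ell+\tfrac12\lambda\|v\|_1\le\ell_0+2\lambda\|v_J\|_1 .
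\]
If $\|v_J\|_1\le\|v\|_1/5$, the claim follows. Otherwise $\|v_{J^c}\|_1\le4\|v_J\|_1$, and
\[
2\lambda\|v_J\|_1\le\frac{2\lambda\sqrt{|J|}\,\|Dv\|_2}{\kappa\sqrt n}
\le\frac{4|J|\lambda^2}{\kappa^2}+\frac{\|Dv\|_2^2}{4n}
\le\frac{4|J|\lambda^2}{\kappa^2}+\frac{\ell+\ell_0}2 .
\]
This gives $\ell+\lambda\|v\|_1\le3\ell_0+8|J|\lambda^2/\kappa^2$.
\end{proof}

\begin{lemma}\label{lem_node}
Under the conditions of Theorem~\ref{thm_main}, $u=X\wh\omega/\sqrt n$ and $\rho=X^Tu-\sqrt n\,e_1$ satisfy
\[
\|u\|_2^2=\Omega_{11}+\oP(1),\qquad \|\rho\|_\infty=\OP\big(\sqrt{\log p}\big),\qquad \|A^T\rho\|_2=\OP\big(\sqrt{s_\Omega\log p}\big).
\]
\end{lemma}

\begin{proof}
By Gaussianity, $X_1=X_{-1}\gamma+\xi$, where $\|\gamma\|_0<s_\Omega$ and $\xi\sim N_n(0,\tau^2I_n)$ is independent of $X_{-1}$, with $\tau^2=1/\Omega_{11}\asymp1$. By (F1) and (F3), w.h.p.\ $\|X_{-1}^T\xi\|_\infty\le n\wt\lambda/4$ and $\kappa(s_\Omega)\gtrsim1$. Lemma~\ref{lem_lasso} with $f=0$ shows that $\wh\xi=X_1-X_{-1}\wh\gamma$ satisfies, w.h.p.,
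\[
\|\wh\xi-\xi\|_2^2\lesssim s_\Omega\log p=o(n).
\]
By Chebyshev's inequality, $X_1^T\xi/n$ and $\|\xi\|_2^2/n$ are $\tau^2+\oP(1)$. Hence so are $\wh\tau^2=X_1^T\wh\xi/n$ and $\|\wh\xi\|_2^2/n$. Since $u=\wh\xi/(\wh\tau^2\sqrt n)$, the first claim follows.

Next, $\rho_1=0$, and the optimality conditions for $\wh\gamma$ give $\|X_{-1}^T\wh\xi\|_\infty\le n\wt\lambda/2$. This proves the second claim.

Finally, $A^T\rho=H^Tu$, where $H=XA-X_1A_{1\cdot}^T$ is a function of $X_{-1}$. We have $\EE\|H\|_F^2\lesssim n$, because $\tr(A^T\Sigma A)\le\tr\Sigma_Z$ and $\|A_{1\cdot}\|_2=o(1)$. By independence, $\EE\|H^T\xi\|_2^2=\tau^2\EE\|H\|_F^2$. Therefore
\[
\|H^T\wh\xi\|_2\le\|H^T\xi\|_2+\|H\|_F\|\wh\xi-\xi\|_2=\OP\big(\sqrt{ns_\Omega\log p}\big),
\]
which is the third claim.
\end{proof}

\section{Auxiliary results}\label{app_aux}

\begin{enumerate}
\item[(F1)] A $\nu$ sub-Gaussian variable $\xi$ satisfies $\PP(|\xi|>\nu x)\le2e^{-x^2/2}$ for $x>0$. Consequently, any $L$ such variables satisfy $\EE\max_{l\le L}\xi_l^2\lesssim\nu^2\log(2L)$.

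\item[(F2)] Let $\xi\in\RR^n$ have independent $\nu$ sub-Gaussian coordinates, and let $M$ be a fixed matrix with $\|M\|_{\op}\le1$. The Hanson--Wright inequality \citep[Theorem 1.1]{RV} gives, for an absolute constant $C$ and $0<x\le n$,
\[
\PP\big(|\xi^TM\xi-\EE\,\xi^TM\xi|>C\nu^2\sqrt{nx}\big)\le2e^{-x}.
\]

\item[(F3)] Let $X$ have i.i.d.\ $N_p(0,\Sigma)$ rows. By \citet[Theorem 1]{RWY}, there are absolute constants $c,c'>0$ such that, with probability at least $1-c'e^{-cn}$,
\[
\frac{\|Xv\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\sqrt{\frac{\max_i\Sigma_{ii}\,\log p}{n}}\,\|v\|_1\qquad\text{for all }v\in\RR^p .
\]
The vectors in the definition of $\kappa(s)$ satisfy $\|v\|_1\le5\sqrt s\|v\|_2$. So, under Assumption~\ref{ass_X}, $\kappa(s)\gtrsim1$ w.h.p.\ whenever $s\ge1$ and $s\log p=o(n)$. In that case (F2) also gives $\max_i\|X_i\|_2^2\lesssim n$ w.h.p.

\item[(F4)] An $n\times n$ matrix with independent $N(0,1)$ entries has operator norm at most $3\sqrt n$ with probability at least $1-2e^{-n/2}$ \citep[Corollary 5.35]{Vershynin}. This is used only in Proposition~\ref{prop_ex}.
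\end{enumerate}

\end{document}
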